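# Consistent multilateral assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilateral assignment is a nonnegative array with one dimension for each side of a market and a prescribed total for each member of each side. With two sides, Moulin (2017) showed that every smooth, strictly convex, separable objective $\sum W(y_{ia})$ yields a Consistent and Monotonic rule. We consider continuous rules that treat members and sides symmetrically. We call a rule Consistent if a fair array stays fair when members are deleted or two sides are merged. If the number of sides is unrestricted, exactly two such rules are Consistent and Monotonic: the proportional rule and the maxmin rule. Under Scale Invariance, three sides suffice for this conclusion. Without it, no bounded number of sides does.

## 1 The question and the punchline

An allocation rule is *monotonic* if a participant whose entitlement grows at the expense of his peers loses in no component of his allocation. When one commodity is divided, this asks very little. When the allocation must match several lists of totals at once, a change in one list forces adjustments that travel through the others, and they may return with the wrong sign.

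In bilateral assignment this danger does not materialize. The task there is to choose shipments $y_{ia}$ from warehouses $a$ to retailers $i$, given the total of each. Moulin [12] studies the *welfarist* rules, which minimize $\sum W(y_{ia})$ for a smooth and strictly convex $W$. They are *Consistent*: if the rule selects a matrix, it also selects each submatrix when given that submatrix's totals. They are also Monotonic, whatever $W$ is. So Monotonicity does not help us choose among them.

Now suppose that each shipment also needs a carrier, a delivery day, and so on, each with a given total. Which rules remain monotonic?

Take two retailers with demands $(20,4)$, two warehouses with stocks $(18,6)$, and two carriers with loads $(18,6)$. With warehouses as rows and carriers as columns, the minimal variance rule ($W(z)=z^2$) gives the retailers
$$\begin{bmatrix}9&5\\5&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}4&0\\0&0\end{bmatrix}.$$
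If the first retailer takes over the demand of the second, he gets $\begin{bmatrix}12&6\\6&0\end{bmatrix}$, and one of his deliveries has disappeared.

We show that this failure is nearly universal. Among symmetric and continuous rules defined for any number of sides, **only two are Consistent and Monotonic**. One is the proportional rule. The other is the maxmin rule, which makes the smallest entry as large as possible, then the second smallest, and so on. Consistency here covers both the deletion of members and the merging of sides, and every welfarist rule meets it.

We assume no objective function, no strict monotonicity and no boundary condition. This generality matters: the maxmin rule is not welfarist, and the strict monotonicity used in [12] excludes it.

We also determine how many sides are needed. Three are enough if the rule is scale invariant. Otherwise, for every $k$, an infinite-dimensional family of welfarist rules is monotonic on problems with at most $k$ sides.

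Section 2 reviews earlier work. Sections 3 to 5 present the model, the rules and the axioms. Section 6 states the theorem and outlines its proof, Section 7 concludes, and Section 8 contains the proofs.

## 2 Related literature

The closest work is [12]. It characterizes two classes of bilateral welfarist rules by Consistency, strict monotonicity and a boundary condition. It also describes the scale invariant welfarist rules, a one-parameter family with the maxmin and minmax rules as limits. We borrow two ideas from its proof: to describe two-column problems by Young's theorem [16], and to compose the resulting maps. The hypotheses that make these maps well behaved in [12] are unavailable here, and we recover their regularity from the third side.

Moulin and Sethuraman [13] ask a similar extension question one dimension lower. They find that most parametric rationing rules have no consistent extension to bipartite graphs. Moulin [11] narrows the symmetric rationing rules down to three by adding composition axioms and scale invariance to Consistency. That a third side can destroy a two-sided property is familiar from stable matching [3].

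Proportionality and maximum entropy have many characterizations. Balinski and Demange [4] axiomatize proportionality between matrices, and [5] carries their notion to higher dimensions. Shore and Johnson [15] and Csiszár [6] treat selection under general linear constraints, a much larger domain than ours. Abraham and Avraham-Re'em [1] characterize a maximum entropy division rule by a different consistency property. We know of no earlier study of entrywise monotonicity with more than two sides.

Our replication argument is in the tradition of Debreu and Scarf [7]. The analysis of a semigroup through its idempotents comes from Mostert and Shields [10] and Ling [9].

## 3 Multilateral problems and rules

A *problem* has $k\ge1$ *sides* $N_1,\dots,N_k$, which are finite nonempty sets of *members*. For each side it specifies a vector of totals $x^j\in\mathbb R_+^{N_j}$, and all these vectors have the same sum $s$.

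A *cell* is an element $\omega$ of $\Omega=N_1\times\dots\times N_k$. In an array $y\in\mathbb R_+^\Omega$, the *slice* of member $i\in N_j$ consists of the entries with $\omega_j=i$. The array is *feasible* if each slice sums to its prescribed total $x^j_i$.

**Definition 1** A *rule* $F$ selects a feasible array for every problem, and satisfies:

- **Symmetry:** it commutes with renaming the members of a side and with reordering the sides.
- **Continuity:** for fixed sides, the selected array is continuous in the totals.

A *$k$-rule* is defined in the same way on problems with at most $k$ sides.

Symmetry between sides is not postulated in [12], but the welfarist, maxmin and minmax rules all have it. An array is *fair* if $F$ selects it when given its own totals.

- **Consistency (CSY):** a fair array remains fair when (a) we delete some members together with their slices, leaving each side nonempty, or (b) we regard two sides $N_j,N_l$ as the single side $N_j\times N_l$.

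Clause (b) applies the same principle as clause (a) to a different partial settlement. Suppose we have settled how much each carrier takes from each warehouse. Assigning these warehouse–carrier loads to retailers is a smaller problem, and solving it should confirm the original plan. With two sides clause (b) is vacuous, and CSY is the axiom of [12].

## 4 Welfarist, proportional and maxmin rules

**Definition 2** Let $W$ be continuous and strictly convex on $[0,\infty[$. The *$W$-welfarist rule* selects the feasible array minimizing $\sum_\omega W(y_\omega)$.

**Lemma 1** *Every welfarist rule is symmetric, continuous and consistent.*

**Proof** Symmetry is immediate, and continuity follows from the maximum theorem. An improvement of a subarray that keeps its totals would improve the whole array. Merging two sides keeps the objective and shrinks the feasible set to one that still contains the optimum. ■

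The *proportional rule* selects
$$y_\omega=s^{1-k}\prod_j x^j_{\omega_j},$$
with $y=0$ if $s=0$. This is the only feasible array of the form $\prod_j\alpha^j_{\omega_j}$. It is the welfarist rule for $W(z)=z\ln z$.

The *maxmin rule* selects the feasible array whose entries, listed in increasing order, are lexicographically largest.

**Lemma 2** *The maxmin rule selects the only feasible array of the form $y_\omega=\min_j\alpha^j_{\omega_j}$. It is symmetric, continuous and consistent.*

Proof in Section 8. The bilateral case is in [12].

## 5 Monotonicity and scale invariance

Following [12], a vector of totals $x'$ is an *$i$-shift* of $x$ if it has the same sum, $x'_i>x_i$, and $x'_l\le x_l$ for $l\ne i$.

- **Monotonicity (MON):** if the totals of one side undergo an $i$-shift and the other sides are unchanged, no entry in the slice of $i$ decreases.
- **Scale Invariance (SI):** multiplying all totals by $t>0$ multiplies the selected array by $t$.

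**Lemma 3** *The proportional and maxmin rules satisfy MON and SI.*

Proof in Section 8.

## 6 Characterizing the two rules

**Theorem**

*i) A rule, defined for any number of sides, satisfies CSY and MON if and only if it is the proportional rule or the maxmin rule.*

*ii) Fix $k\ge3$. A $k$-rule satisfies CSY and MON, and satisfies SI on bilateral problems, if and only if it is the proportional rule or the maxmin rule.*

*iii) Fix $k\ge2$. Let $\psi$ be continuously differentiable on $]0,\infty[$, with $|\psi(z)|$ and $|z\psi'(z)|$ at most $1/(50k)$. The welfarist $k$-rule with $W'(z)=\ln z+\psi(z)$ satisfies CSY and MON. Two such functions $\psi$ give the same $k$-rule only if they differ by a constant.*

By statement ii), only two of the scale invariant bilateral rules in [12] extend to a consistent and monotonic 3-rule. The Nash product, minimal variance and minmax rules do not. Statement iii) shows that i) fails if the number of sides is bounded, and that SI cannot be dropped from ii).

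We sketch the proof of i). A two-column matrix is fair exactly when its rows lie on one curve from a totally ordered family. Any curve can be used to attach a new two-member side to a fair array. Attaching the same curve $n$ times displays its first $n$ iterates.

Now transfer some mass between two members of the first side. The curve must adjust to keep the other totals fixed, and this adjustment is compounded $n$ times in the last cell. Monotonicity fixes the direction in which that cell may move.

The case $n=2$ shows that the curves are continuous functions and form a commutative semigroup. If all of them are idempotent, they are the truncations $p\mapsto\min\{p,c\}$, and we obtain the maxmin rule. Otherwise we let $n$ grow. An adjustment of the curve would eventually outweigh the transfer, so the curve cannot adjust at all, and this forces it to be affine. A $2\times3\times3$ example then eliminates the hybrids of the two rules.

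*Remark.* Both CSY and MON are needed in i). The minimal variance rule meets CSY, and the average of the proportional and maxmin rules meets MON.

## 7 Concluding comments

### 7.1 Independence of the other sides

The two surviving rules share a property that we did not assume. If we sum the selected array over one side, we obtain the array selected when that side is absent. For the maxmin rule this follows from formula (1) below. Thus, under the axioms of statement i), the flow between retailers and warehouses cannot depend on the carriers' loads.

### 7.2 Open questions

We do not know whether statement i) holds without clause (b) of Consistency, or without symmetry between sides. We also lack a complete description of the consistent and monotonic $k$-rules for a fixed $k\ge3$ when SI is not imposed.

## 8 Appendix: proofs

### 8.1 Lemmas 2 and 3

We use a serial formula, in the spirit of [14]. Consider one side, with totals $x$. For $0\le\tau<s$, let $L(\tau)$ solve $\sum_i\min\{x_i,L\}=\tau$, and put $S(\tau)=\{i:x_i>L(\tau)\}$. Let $\pi(\tau)$ be the uniform distribution on $S(\tau)$.

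Then $\pi_i$ is the right derivative of $\min\{x_i,L(\tau)\}$, so $\int_0^s\pi_i=x_i$. Moreover $i\in S(\tau)$ exactly when $\tau<\tau_i$, where $\tau_i=s-\sum_l(x_l-x_i)_+$. Doing this on every side, we obtain a feasible array
$$y_\omega=\int_0^s\prod_j\pi^j_{\omega_j}(\tau)\,d\tau. \tag{1}$$
It equals $\min_jQ(\tau^j_{\omega_j})$, where $Q(t)=\int_0^t\prod_j|S^j(\tau)|^{-1}d\tau$. So it has the minimum form of Lemma 2.

Let $y$ be any feasible array of this form, and let $y'\neq y$ be feasible. The smallest entry of $y$ fills a whole slice. If $y'$ differs from $y$ on that slice, it has a smaller entry there. If not, delete the slice from both arrays and repeat. Hence $y$ is lexicographically better than $y'$, which proves the first assertion.

The minimum form is preserved by deleting members, by merging sides, and by taking limits (the $\alpha^j_i$ can be taken at most $s$). Uniqueness therefore gives CSY and Continuity. Symmetry and SI are clear.

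For MON, let $x'$ be an $i$-shift of $x$ and let $\tau<\tau_i$. Since $L(\tau)<x_i$, we have $\sum_l\min\{x'_l,L(\tau)\}\le\tau$. Thus $L'(\tau)\ge L(\tau)$ and $S'(\tau)\subseteq S(\tau)$. Also $\tau_i'\ge\tau_i$, so $i\in S'(\tau)$. It follows that $\pi_i'\ge\pi_i$ everywhere, and (1) gives MON.

The claims about the proportional rule are immediate. ■

### 8.2 Tools

Lemmas 1 to 3 prove the "if" statements. In Subsections 8.2 to 8.4 we fix a rule, or a $k$-rule with $k\ge3$, satisfying CSY and MON. For a $k$-rule, the constructions below apply as long as they produce at most $k$ sides.

**Lemma 4**

*i) (Ranking) In a fair array, if one member has at least the total of another on the same side, its slice is entrywise at least as large.*

*ii) A limit of fair arrays is fair.*

*iii) A fair array stays fair if we add a side with one member, add a member with a zero slice, or clone a member by repeating its slice.*

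**Proof** i) Equal totals give equal slices, by Symmetry. If $x_i>x_l$, then $x$ is an $i$-shift of the vector obtained by exchanging $x_i$ and $x_l$. Apply MON and Symmetry.

ii) This follows from Continuity.

iii) Solve the problem with an extra one-member side, and merge that side with another. The result is fair and has the original totals, so it is the original array.

Next fix a fair array $y$ and a side. For a proposed new slice $\rho\geq 0$, let $T(\rho)$ be the new member's slice in the fair array having the totals of $(y,\rho)$. The map $T$ is continuous and preserves the sum $|\rho|$ of the entries. Moreover
$$T(\rho)=\rho\ \Longrightarrow\ (y,\rho)\text{ is fair}, \tag{2}$$
because the remaining slices then form a fair array with the totals of $y$. This applies to $\rho=0$. Brouwer's theorem also gives a fixed point with $|\rho|=x_i$, and by Symmetry it is a copy of the slice of $i$. ■

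**Curves.** Two-column problems define a symmetric, continuous and consistent rationing rule: the row totals are the claims, and the second column lists the awards. Young's theorem [16] represents such a rule by a continuous function $\theta(x,\lambda)$, nondecreasing in $\lambda\in[-\infty,\infty]$, with $\theta(x,-\infty)=0$ and $\theta(x,\infty)=x$. The awards are $\theta(x_i,\lambda)$, for any $\lambda$ giving the correct sum.

Thus a two-column matrix is fair exactly when its rows lie on one of the paths
$$C_\lambda=\{(x-\theta(x,\lambda),\,\theta(x,\lambda)):x\ge0\}.$$
By Ranking, both coordinates are nondecreasing along each path. By compactness in $\lambda$, a set of points lies on one path if each of its finite subsets does. In particular, by Symmetry, the diagonal is a path $C_{\lambda^*}$.

We call the paths with $\lambda\le\lambda^*$ *curves*. A curve is the graph of a nondecreasing function $g$ with $0\le g(p)\le p$, with its jumps filled by vertical segments. We write $(p,a)\in g$ when $g^-(p)\le a\le g^+(p)$, where $g^\pm$ are the one-sided limits and $g^-(0)=0$. We say that $g$ *fixes* $p$ if $(p,p)\in g$. We use two facts constantly:

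- A matrix with rows $(p_i,a_i)$, where $a_i\le p_i$, is fair exactly when its rows lie on one curve. In particular, every such point lies on a curve.
- Curves are totally ordered: $g\le h$ or $h\le g$, where the inequality applies to both one-sided limits. This holds because $\theta$ is monotone in $\lambda$.

We write $g<h$ for $g\le h$ and $g\neq h$.

**Lemma 5** *Let $y$ be a fair array on $\Omega$ and let $g$ be a curve. There is an array $\rho$ such that $(y,\rho)$ is fair on $\Omega\times\{0,1\}$ and $(y_\omega,\rho_\omega)\in g$ for all $\omega$.*

We call this *extending $y$ along $g$*.

**Proof** Add a one-member side to $y$, and define $T$ for that side as above. Put
$$D(\rho)=\sum_\omega\big(g^-(y_\omega)-\rho_\omega\big)_+-\sum_\omega\big(\rho_\omega-g^+(y_\omega)\big)_+ .$$
Note that $D(0)\ge0\ge D(y)$. Let $K=\{\rho\ge0:|\rho|\le|y|\}$. Let $\Psi(\rho)$ be the Euclidean projection onto $K$ of $T(\rho)+D(\rho)\mathbf 1$, where $\mathbf 1$ is the array of ones. By Brouwer's theorem, $\Psi$ has a fixed point $\rho\in K$.

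If $D(\rho)<0$, then $\rho\ne0$, and $\Psi(\rho)=(T(\rho)+D(\rho)\mathbf 1)_+$ has a smaller sum than $\rho$. This is impossible.

If $D(\rho)>0$, then $\Psi(\rho)=T(\rho)+c\mathbf 1$ with $c=\min\{D(\rho),(|y|-|\rho|)/|\Omega|\}$. Comparing sums gives $c=0$, so $|\rho|=|y|$ and $T(\rho)=\rho$. By (2) and Symmetry, $\rho=y$, contradicting $D(y)\le0$.

Hence $D(\rho)=0$ and $T(\rho)=\rho$. So $(y,\rho)$ is fair, and $\rho\le y$ by Ranking. Merging the sides of $\Omega$ shows that all pairs $(y_\omega,\rho_\omega)$ lie on one curve $h$. If $h\ge g$, the first sum in $D(\rho)$ vanishes. If $h\le g$, the second does. As $D(\rho)=0$, both vanish. ■

Take curves $g,h$ and a finite list $(p_i)$, viewed as a one-sided array. Extending it along $g$ and then along $h$ gives a fair three-sided array with slices
$$\begin{bmatrix}p_i&a_i\\ b_i&z_i\end{bmatrix},\qquad (p_i,a_i)\in g,\quad (p_i,b_i),(a_i,z_i)\in h. \tag{3}$$
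Merging the two new sides and deleting two of the four resulting members shows that *the points $(p_i,z_i)$ lie on one curve*.

The next lemma concerns arrays $y_i(v)$ with two *agents* $i=1,2$ and with $v\in\{0,1\}^n$. Write $|v|=\sum_jv_j$. Call $y$ *decreasing* if it is nonincreasing in every $v_j$.

**Lemma 6** *Let $y$ be fair and let $0<\delta\le y_2(0)$. Suppose that $y$ is decreasing, or that $y_1(0)+\delta<y_2(0)-\delta$. Then there is a fair array $y'$ such that*

*(a) $y_1'(0)=y_1(0)+\delta$ and $y_2'(0)=y_2(0)-\delta$;*

*(b) $y_1'(v)+y_2'(v)=y_1(v)+y_2(v)$ whenever $|v|=1$;*

*(c) $y_1'\ge y_1$ and $y_2'\le y_2$.*

*If $y$ is decreasing, so is $y'$. If $y_i(v)$ depends only on $i$ and $|v|$, so does $y_i'(v)$.*

**Proof** On each of the $n$ binary sides, replace member $0$ by $M$ clones. The entry $y_i(v)$ now appears $M^{n-|v|}$ times. Transfer $M^n\delta$ from the total of agent 2 to that of agent 1, and apply the rule. Clones are treated alike, and deleting the extra ones leaves a fair array $y^M$. It satisfies (c), by MON applied to the transfer and to its reverse.

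With $d=y^M-y$, feasibility gives, for each $j$,
$$\sum_vM^{-|v|}d_1(v)=\delta=-\sum_vM^{-|v|}d_2(v),\qquad \sum_{v:\,v_j=1}M^{1-|v|}\big(d_1(v)+d_2(v)\big)=0. \tag{4}$$

The arrays $y^M$ are bounded. Indeed, if $y$ is decreasing, so is $y^M$ by Ranking, because the totals on the cloned sides did not change; and (4) bounds its largest entries $y^M_i(0)$. Under the other hypothesis, agent 1 has the smaller total for large $M$, so $y_1^M\le y_2^M\le y_2$.

Let $y'$ be a limit point as $M\to\infty$. It is fair, and (4) yields (a) and (b). The last assertion follows from symmetry between the binary sides. ■

### 8.3 Theorem, statement i)

Only Step 6 needs problems with more than three sides.

**Step 1** *Suppose a curve contains $(p,p)$ and $(a,z)$, with $a\le p$. For $0<\delta\le p$, some curve contains $(p-\delta,p-\delta)$ and a point $(a',z')$ with $a-\delta\le a'\le p-\delta$ and $z'\le z$.*

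Give agent 2 the fair matrix with rows $(p,p)$ and $(a,z)$, and give agent 1 zeros. This array is fair and decreasing, so Lemma 6 applies. Every new entry of agent 1 is at most $\delta$. By (b), the entries of agent 2 at $|v|=1$ fall by at most $\delta$. They also cannot exceed $y'_2(0)=p-\delta$. Together with (c), this shows that the new rows of agent 2 are as claimed.

**Step 2** *There is no curve $\rho$ that equals $e$ on a bounded interval $]e,f[$ and fixes $f$.*

Suppose there is. It contains $(f,f)$ and $(f,e)$. By Step 1, for each $q\in\,]e,f[$ some curve $\rho_q$ contains $(q,q)$ and a point $(q,z')$ with $z'\le e$.

Since $\rho_q$ fixes $q$, we have $\rho_q\ge\rho$, and therefore $\rho_q=e$ on $]e,q[$. For $q<q'<f$ we have likewise $\rho_q\ge\rho_{q'}$, so $\rho_q$ fixes $q'$. Thus
$$\rho_q(p)=e\ \text{ for }e<p<q,\qquad \rho_q(p)=p\ \text{ for }q<p<f. \tag{5}$$

Choose $e<r<q<a<f$ and $\delta>0$ with $r-\delta>e$ and $a+\delta<f$. Extend the list $(a,r)$ twice along $\rho_q$. Agent 1 has $a$ in all four cells. Agent 2 has $r$ at $v=0$, has $e$ at $|v|=1$, and has at most $e$ in the last cell. The array is decreasing, and we apply Lemma 6.

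At a cell with $|v|=1$, the new entries of the two agents are some $a'\ge a$ and $e+a-a'$. The points $(a+\delta,a')$ and $(r-\delta,e+a-a')$ lie on one curve. The first point places this curve above $\rho$, so the second gives $e+a-a'\ge e$. Hence $a'=a$.

The last entry of agent 1 is at least $a$ by (c), and at most $a$ because $y'$ is decreasing. His rows are therefore $(a+\delta,a)$ and $(a,a)$. So some curve equals $a$ on $]a,a+\delta[$. By (5) it crosses $\rho_{a+\delta/2}$, which contradicts the total order.

**Step 3** *If a curve contains $(p,p)$ and $(a,z)$ with $a\le p$, then $z=a$.*

Suppose $z<a$. Choose $\eta>0$ and $w$ with $z<w<a-\eta$, and take a curve $g$ through $(a-\eta,w)$. For $0<\delta<\eta$, the curve supplied by Step 1 is at most $z$ at $a-\eta$, so it lies below $g$. Hence $g$ fixes $p-\delta$. Thus $g$ is the identity on $J=\,]p-\eta,p[$. It fixes no point of $]w,a-\eta[$, an interval to the left of $J$.

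Let $\rho\le g$ be the lowest curve that is the identity on $J$; it exists by compactness. Its fixed points form a closed set containing $0$ and $J$. Let $]e,f[$ be the component of the complement containing $]w,a-\eta[$. This component is bounded, and $\rho\ge e$ on it.

Suppose $\rho(c)=c_1>e$ at a continuity point $c\in\,]e,f[$. Then $c_1$ is not fixed, so $c_2=\rho^+(c_1)<c_1$. Apply (3), with both curves equal to $\rho$, to a list consisting of $c$ and finitely many points of $J$. We obtain a curve that fixes these points of $J$ and meets the segment $\{c\}\times[0,c_2]$. By compactness, one curve fixes all of $J$ and meets this segment. This contradicts the minimality of $\rho$.

So $\rho=e$ on $]e,f[$, contradicting Step 2.

**Step 4** *The curves form a commutative semigroup of continuous functions.*

If a curve contains $(p,a)$ and $(p,z)$ with $z<a$, transposition gives a fair matrix with rows $(p,p)$ and $(a,z)$. Step 3 excludes this, so every curve is a continuous function.

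Let $G$ be the set of these functions, with the topology of pointwise convergence. For each $p$, the value at $p$ of the curve $C_\lambda$ is a bounded function of $\lambda$ with a closed graph, hence continuous. So $G$ is compact and connected.

In (3) we now have $z_i=h(g(p_i))$, and compactness gives $h\circ g\in G$. Merging the list with the last side of (3) shows that the points $(p_i,a_i)$ and $(b_i,z_i)$ lie on one curve. By compactness, one curve contains $(p,g(p))$ and $(h(p),h(g(p)))$ for all $p$. That curve is $g$, so $g\circ h=h\circ g$.

Write $m_c(p)=\min\{p,c\}$ for $0\le c\le\infty$, and let $E=\{c:m_c\in G\}$. This set is closed and contains $0$ and $\infty$. By Step 3, each $g\in G$ has a threshold $c$ such that it fixes exactly the points $p\le c$. Then $g\ge m_c$, and the iterates $g^n$ converge to $m_c$. So $c\in E$.

If $E=[0,\infty]$, the total order also gives $g\le m_{c'}$ for all $c'>c$. Hence $g=m_c$, and $G$ consists of the truncations. In this case we go directly to Step 8.

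In Steps 5 to 7 we assume instead that $E$ has a gap $]e,f[$, with $e,f\in E$ and $f\le\infty$. Put
$$H=\{g\in G:m_e<g<m_f\}.$$
Any curve through a point $(p,a)$ with $e<a<p<f$ belongs to $H$. A curve $\tau<m_f$ has threshold at most $e$. So it fixes no point above $e$, and $\lim_n\tau^n\le e$. We claim that for $g,h\in G$,
$$h<g\le m_f\ \Longrightarrow\ h=\tau\circ g\ \text{ for some curve }\tau<m_f. \tag{6}$$
The set $\{\tau\circ g:\tau\in G\}$ is connected and contains $0$ and $g$. The closed sets of curves above $h$ and below $h$ cover it, so it contains $h$. Finally, $\tau\ge m_f$ would give $\tau\circ g=g$. This proves (6).

**Step 5** *Every $g\in H$ satisfies $g(p)>e$ for $p>e$.*

We first restate Lemma 6 in terms of curves. Take $g\in G$, $p\geq 0$ and $0<\delta\le q$. Extend the list $(p,q)$ along $g$ a total of $n$ times. This gives the fair decreasing array
$$y_1(v)=g^{|v|}(p),\qquad y_2(v)=g^{|v|}(q).$$
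The array $y'$ of Lemma 6 depends only on $i$ and $|v|$, and its pairs along one binary side lie on one curve $h$. Therefore
$$h(p+\delta)+h(q-\delta)=g(p)+g(q), \tag{7}$$
$$h^l(p+\delta)\ge g^l(p),\qquad h^l(q-\delta)\le g^l(q)\qquad\text{for all } l\le n. \tag{8}$$

Suppose now that some $g_0\in H$ takes the value $e$ at a point above $e$. Every $g\in H$ then does so too. Indeed $g^n\to m_e<g_0$, so $g^n\le g_0$ for large $n$, and $g$ cannot map $]e,\infty[$ into itself.

Fix $a\in\,]e,f[$. Some curve in $H$ exceeds $e$ at $a$, and some curve in $H$ takes a value above $a$. Let $g$ be the higher of the two. Let $p$ be the largest solution of $g(p)=a$, and choose $q>e$ with $g(q)=e$.

Apply (7) and (8) with $\delta=q-e$ and $n=2$. Equation (7) reads $h(p+\delta)+h(e)=a+e$. So $h(p+\delta)\ge a>e$, which implies $h\ge m_e$ and $h(e)=e$. Thus $h(p+\delta)=a<g(p+\delta)$, and $h<g$. Since $g(a)>e$, (6) gives
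$$h^2(p+\delta)=h(a)=\tau(g(a))<g(a)=g^2(p).$$
This contradicts (8).

**Step 6** *Every $g\in H$ is affine on $[e,\infty[$.*

Take $e<p<q$, and put $\delta=(q-p)/2$ and $r=(p+q)/2$. The number of sides is unrestricted, so by compactness a single $h$ satisfies (7) and (8) for every $n$:
$$h(r)=\tfrac12\big(g(p)+g(q)\big),\qquad g^n(p)\le h^n(r)\le g^n(q). \tag{9}$$
Since $h(r)>e$ and $h^n(r)\to e$, we have $h\in H$. By Step 5, all the iterates in (9) exceed $e$, so they decrease strictly with $n$.

If $h<g$, write $h=\tau\circ g$ as in (6). For large $n$ we have $\tau^n(r)\le g(p)$, and commutativity gives
$$h^n(r)=g^n(\tau^n(r))\le g^{n+1}(p)<g^n(p).$$
If $g<h$, write $g=\tau\circ h$. For large $n$ we have $\tau^n(q)\le h(r)$, and
$$g^n(q)=h^n(\tau^n(q))\le h^{n+1}(r)<h^n(r).$$
Both conclusions contradict (9), so $h=g$.

Thus $g$ preserves midpoints on $]e,\infty[$. Being continuous, it is
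$$g_\kappa(p)=\min\{p,\ e+\kappa(p-e)\}$$
for some $0<\kappa<1$. This function is unbounded, so $f=\infty$. Every $\kappa\in\,]0,1[$ occurs, since every point $(p,a)$ with $e<a<p$ lies on a curve in $H$.

**Step 7** *We have $e=0$.*

Suppose $e>0$. Extend a list $(e+t,c)$, with $t>0$ and $c\le e$, twice along $g_\kappa$. Then clone member $1$ once on each binary side. Choosing $t$ and $\kappa$ suitably, we see that the following $2\times3\times3$ array is fair whenever $R_0>R_1=R_2>0$:
$$y_1(a,b)=e\Big(1+\frac{R_aR_b}{R_0+R_1+R_2}\Big),\qquad y_2(a,b)=c .$$

Compare $R=(8,1,1)$, $c=e$ with $R=(11,4,4)$, $c=0$. In both arrays, the totals on each three-member side are $(14e,7e,7e)$. The total of agent 1 rises by $9e$. Yet his entry at $(0,0)$ falls, because $121/19<64/10$. This contradicts MON.

So $G$ consists of the linear maps $p\mapsto\kappa p$, with $0\le\kappa\le1$.

**Step 8** *The curves determine the rule.*

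Let $y$ be fair, with $k\ge2$ sides. On each side choose a member with the largest total, and let $\bar y$ be the entry at the cell these members form. By Ranking and CSY, the slice of any $i\in N_j$ is the entrywise image of the chosen member's slice under one curve $g^j_i$. Changing one coordinate at a time gives
$$y_\omega=g^1_{\omega_1}\circ\dots\circ g^k_{\omega_k}(\bar y).$$
If the curves are linear, every fair array has product form, and $F$ is the proportional rule. If they are truncations, every fair array has minimum form, and $F$ is the maxmin rule by Lemma 2. ■

### 8.4 Theorem, statement ii)

Steps 1 to 5 and Step 8 remain valid. By SI and compactness, a dilation of a curve is a curve. So $E$ is $[0,\infty]$ or $\{0,\infty\}$. The first case gives the maxmin rule. In the second case it remains to show that the curves are linear.

By Step 5 and (6), with $e=0$ and $f=\infty$, nonzero curves are positive on $]0,\infty[$, and distinct curves never meet there. Each nonzero curve $g$ is also strictly increasing. Indeed, if $q<p$, write $q=\tau(p)$ with $\tau\in G$; then $g(q)=\tau(g(p))<g(p)$.

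For $a\in\,]0,1]$ let $g_a$ be the curve through $(1,a)$, and set $a*b=g_a(g_b(1))$. This operation is commutative and associative, with neutral element $1$. It is strictly increasing and continuous in each variable, hence jointly continuous.

Aczél's theorem ([2], Section 6.2; see also [8]) states that a continuous, strictly increasing, associative operation on an interval satisfies $u(a*b)=u(a)+u(b)$ for some continuous, strictly increasing $u$. Here $u$ maps $]0,1]$ onto $]-\infty,0]$. Consequently, for entries in $]0,1]$,
$$\begin{bmatrix}p&a\\ q&b\end{bmatrix}\text{ is fair}\iff u(p)-u(a)=u(q)-u(b). \tag{10}$$

By SI, for each $t\le1$ the map $u(p)\mapsto u(tp)$ preserves midpoints. So
$$u(tp)=A(t)u(p)+u(t),\qquad A(t)>0.$$
Exchanging $t$ and $p$ gives $A=1+cu$ for a constant $c$. Since $A>0$ and $u$ is unbounded below, $c\le0$.

If $c=0$, then $u$ is a multiple of the logarithm. The curves are then linear on $[0,1]$, and by SI everywhere.

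If $c<0$, then $A(tp)=A(t)A(p)$, so $A(t)=t^{-\gamma}$ with $\gamma>0$. Thus (10) holds with $p^{-\gamma}$ in place of $u(p)$. We show that this violates MON. Choose $0<p<a<z<1$ with
$$z^{-\gamma}=2a^{-\gamma}-p^{-\gamma}\qquad\text{and}\qquad (a/p)^{\gamma+1}>2.$$
For this, take $(a/p)^\gamma$ slightly below $2$, and then take $p$ small. Give agent 2 the entries $p,a,z$ at $|v|=0,1,2$, and give agent 1 zeros. This array is fair.

For small $\delta$, Lemma 6 applies under its second hypothesis. In the new array, agent 1 has entries $\delta,\varepsilon$ at $|v|=0,1$. Agent 2 has entries $p-\delta$, $a-\varepsilon$ and $z'\le z$.

By Ranking, $\varepsilon\ge\delta$ and $a-\varepsilon\ge p-\delta$. By (10), the quantity
$$\delta^{-\gamma}-\varepsilon^{-\gamma}=(p-\delta)^{-\gamma}-(a-\varepsilon)^{-\gamma}$$
stays bounded as $\delta\to0$. So $\varepsilon/\delta\to1$. For small $\delta$, Ranking gives $z'\ge a-\varepsilon>0$, and (10) gives
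$$(z')^{-\gamma}=2(a-\varepsilon)^{-\gamma}-(p-\delta)^{-\gamma}=z^{-\gamma}+\gamma\delta\big(2a^{-\gamma-1}-p^{-\gamma-1}\big)+o(\delta).$$
The coefficient of $\delta$ is negative. Hence $z'>z$ for small $\delta$, a contradiction. ■

### 8.5 Theorem, statement iii)

We have $W''(z)=(1+z\psi'(z))/z>0$, and $W$ extends continuously to $0$. So Lemma 1 applies. To check MON we may assume that there are exactly $k$ sides, by adding one-member sides. By continuity we may also assume that all totals are positive.

Since $W'(0)=-\infty$, the solution is then positive and satisfies $W'(y_\omega)=\sum_j\alpha^j_{\omega_j}$. By the implicit function theorem it is continuously differentiable in the totals.

Move the totals of the first side with velocity $\dot x$, where $\dot x_1=1$, $\dot x_i\le0$ for $i\ne1$, and $\sum_i\dot x_i=0$. It suffices to show that $\dot y_\omega>0$ whenever $\omega_1=1$. The array $W''(y_\omega)\dot y_\omega$ is a sum of functions of one coordinate each. Also
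$$\frac1{W''(y_\omega)}=d_\omega\prod_j\exp(\alpha^j_{\omega_j}),\qquad d_\omega=\frac{\exp(-\psi(y_\omega))}{1+y_\omega\psi'(y_\omega)},\qquad |d_\omega-1|\le\eta:=\frac1{20k}.$$
So we can write $\dot y_\omega=\mu_\omega d_\omega\Phi_\omega$, where $\mu$ is a product probability on $\Omega$ and
$$\Phi=m+\sum_j\varphi_j(\omega_j),\qquad \mathbb E\varphi_j=0.$$
Expectations are taken under $\mu$. Feasibility says that $\mathbb E[d\Phi\mid\omega_j]=0$ for $j\ge2$, and that $\mathbb E[d\Phi\mid\omega_1=i]=\dot x_i/\mu(\omega_1=i)$. With $\xi=(d-1)\Phi$, this gives
$$m=-\mathbb E\xi,\qquad \varphi_j=\mathbb E[d\Phi\mid\omega_j]-\mathbb E[\xi\mid\omega_j]+\mathbb E\xi .$$

Put $A=\mathbb E|\varphi_1|$ and $R=|m|+\sum_{j\ge2}\max|\varphi_j|$. By independence, $\mathbb E|\xi|$ and $\mathbb E[\,|\xi|\mid\omega_j]$, for $j\ge2$, are at most $\eta(A+R)$. Since $\sum_i|\dot x_i|=2$, we obtain
$$R\le(2k-1)\eta(A+R),\qquad A\le2+2\eta(A+R).$$
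Adding these inequalities gives $A+R<3$, and then $R<0.3$.

On the slice $\omega_1=1$, the function $\Phi$ varies by at most $2R$. Its maximum there is at least $1/(1+\eta)$, because $\mathbb E[d\Phi\mid\omega_1=1]\ge1$. Hence $\Phi\ge1/(1+\eta)-0.6>0$ on the whole slice. Integrating along the shift proves MON.

Finally, a positive matrix with rows $(p,a)$ and $(a,z)$ is fair exactly when $W'(p)+W'(z)=2W'(a)$. So the rule determines $W'$ up to an affine transformation. Since $W'-\ln$ is bounded, that transformation has slope $1$, and $\psi$ is determined up to a constant. ■
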